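# A STABILIZED NEWTON METHOD FOR LIFTED MATHEMATICAL PROGRAMS WITH SYMMETRIC CONE COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Izmailov, Pogosyan and Solodov proved fast local convergence of a semismooth Newton method for lifted mathematical programs with complementarity constraints, assuming linear independence, upper-level strict complementarity and second-order sufficiency. We extend this result from the nonnegative orthant to every symmetric cone, including the second-order and semidefinite cones, and we remove the first two assumptions. The iteration has to be changed: for $2\times2$ matrices, the original one can break down arbitrarily close to a solution satisfying all three assumptions. Our iteration sets small eigenvalues of the lifting variable to zero and then solves one stabilized linear system. Started near a strongly stationary point and a multiplier satisfying the second-order sufficient condition, it converges superlinearly, and quadratically if the second derivatives are Lipschitz-continuous. The proof rests on an error bound of exponent $1/2$, which is the best exponent valid for all symmetric cones. The squared residual remains continuously differentiable and, for Lipschitz-continuous second derivatives, a linesearch version of the method keeps the quadratic rate.

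**Key words:** mathematical program with complementarity constraints, symmetric cone, lifting, stabilized Newton method, error bound, merit function.

**AMS subject classifications.** 90C30, 90C33, 90C22, 65K05.

## 1 Introduction

This paper concerns the *conic mathematical program with complementarity constraints* (conic MPCC)

$$\min\ f(x)\quad\text{s.t.}\quad G(x)\in K,\quad H(x)\in K,\quad \langle G(x),H(x)\rangle=0. \tag{1.1}$$

Here $K$ is a symmetric cone in a Euclidean space $V$, and $f:\mathbb R^n\to\mathbb R$ and $G,H:\mathbb R^n\to V$ are smooth. The choice $K=\mathbb R^m_+$ gives the usual MPCC. Second-order cones, cones of positive semidefinite matrices, and their products are also symmetric. They arise in bilevel problems with a conic lower level and in rank minimization [4, 25]. Since our convergence theorems need no constraint qualification, an equality $h(x)=0$ can be included as the complementary pair $(h(x),1)$, and a conic constraint on $g(x)$ as the pair $(g(x),0)$.

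For the orthant, Stein [20] proposed to parametrize the complementarity set by an additional variable. Izmailov, Pogosyan and Solodov [12] studied the following form of this *lifting*:

$$\min\ f(x)\quad\text{s.t.}\quad (\min\{0,y\})^2=G(x),\quad (\max\{0,y\})^2=H(x). \tag{1.2}$$

Their main result [12, Theorem 3.2] is local superlinear or quadratic convergence of the semismooth Newton method for the Lagrange system $\Phi(u)=0$ of (1.2). It applies at a strongly stationary point satisfying the MPCC linear independence constraint qualification (MPCC-LICQ), upper-level strict complementarity (ULSCC), and the second-order sufficient condition (SOSC). They also globalized the method by a linesearch for $\|\Phi\|^2$. Other methods for the orthant need less. ULSCC is avoided in [11, 13, 16, 18], and stabilized sequential quadratic programming [8], applied to the MPCC as a nonlinear program, avoids MPCC-LICQ as well.

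Problem (1.2) makes sense for any symmetric cone if the scalar operations are applied to the eigenvalues of $y$. The convergence theory does not carry over, for three reasons.

- The three assumptions of [12] no longer make the Newton system solvable near the solution (Example 5.1).
- Problem (1.1), viewed as an ordinary conic program, may have no Karush–Kuhn–Tucker multiplier at a strongly stationary point ([25] and Example 5.2).
- SOSC no longer implies a Lipschitzian error bound for the stationarity conditions (Example 5.3).

We prove that a modified Newton method for the lifted system nevertheless converges fast for every symmetric cone. Apart from smoothness and a sufficiently close primal-dual starting point, it needs only strong stationarity and SOSC (Theorem 3.1). No constraint qualification and no strict complementarity at either level are assumed. If MPCC-LICQ holds, the hypothesis is equivalent to quadratic growth of $f$ on the feasible set. We know of no earlier superlinear convergence result under these assumptions for (1.1) with a nonpolyhedral cone.

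The method combines known devices. Identification by a power of the residual is due to Facchinei, Fischer and Kanzow [5]. Wright [23] followed identification by stabilized Newton steps for an equality-constrained problem. Feng, Ding and Li [7] set small eigenvalues to zero within a semismooth Newton method for nonlinear semidefinite programs satisfying constraint qualifications. The new ingredient is Proposition 3.1: the errors in $x$ and in the lifted constraint values, and the distance to the multiplier set, are all $o(\|\Phi\|^{1/2})$. The square root suffices to identify the ranks. The factor tending to zero ensures that a quadratically accurate step reduces the residual, which makes globalization possible.

Section 2 develops the properties of the lifting and states the optimality conditions. The local method is analyzed and compared with alternatives in Section 3, and globalized in Section 4. Section 5 contains the examples.

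In our notation, $A^*$ is the adjoint of a linear operator $A$, and operators on $V$ act componentwise on $V\times V$. The letter $C$ stands for positive constants that depend only on the problem and the reference point; its value may change from line to line. A mapping $\Gamma$ is *Lipschitz-continuous with respect to* $\bar x$ if $\|\Gamma(x)-\Gamma(\bar x)\|\le C\|x-\bar x\|$ near $\bar x$.

## 2 Basic facts about conic MPCC and its lifting

We regard $V$ as a Euclidean Jordan algebra of rank $m$ with the trace inner product, and $K$ as its cone of squares. The reader may keep in mind the symmetric $m\times m$ matrices with the product $(ab+ba)/2$. The following facts are standard [1, 6, 22].

Every $y\in V$ has a spectral decomposition $y=\sum_i t_ie_i$, where $e_1,\dots,e_m$ is a Jordan frame and $\|y\|^2=\sum_it_i^2$. The ordered eigenvalues $t_i$ are Lipschitz-continuous functions of $y$. The frame determines the orthogonal Peirce decomposition $V=\bigoplus_{i\le j}V_{ij}$, and Jordan multiplication by $\sum_i s_ie_i$ acts on $V_{ij}$ as the scalar $(s_i+s_j)/2$. For matrices, $V_{ij}$ corresponds to the entries $(i,j)$ and $(j,i)$ in an eigenbasis of $y$.

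A scalar function $\psi$ defines a mapping $\psi(y)=\sum_i\psi(t_i)e_i$. If $\psi$ is continuous, or continuously differentiable, near the eigenvalues of $y$, then this mapping has the same property near $y$. Its derivative acts on $V_{ij}$ as multiplication by

$$\psi[t_i,t_j]=\frac{\psi(t_i)-\psi(t_j)}{t_i-t_j},\qquad\text{where }\psi[t,t]=\psi'(t). \tag{2.1}$$

If $\psi$ is analytic near the eigenvalues, the mapping is analytic near $y$, being a Cauchy integral of the resolvent. Finally, $\max\{0,y\}$ is the projection of $y$ onto $K$.

Put $\psi_G(t)=(\min\{0,t\})^2$, $\psi_H(t)=(\max\{0,t\})^2$, and

$$F=(G,H),\qquad Z(y)=(\psi_G(y),\psi_H(y)),\qquad D=\{(z_G,z_H)\in K\times K\mid\langle z_G,z_H\rangle=0\}.$$

By the Moreau decomposition, $Z$ is a homeomorphism of $V$ onto $D$. Its inverse applies the function $\operatorname{sign}(t)|t|^{1/2}$ to $z_H-z_G$. Thus (1.1) is equivalent to (1.2), whose constraint is $Z(y)=F(x)$. The mapping $Z$ is continuously differentiable and positively homogeneous of degree two. By (2.1), $\ker Z'(y)$ is the sum of the spaces $V_{ij}$ with $t_i=t_j=0$. Let $P(y)$ be the orthogonal projector onto this kernel.

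**Lemma 2.1** *The derivative $Z'$ is Lipschitz-continuous on $V$. In particular, $\|Z'(y)\|\le C\|y\|$.*

**Proof.** Since $\psi_G(y)=\psi_H(-y)$, it suffices to consider $\psi_H$. Let $T_+$ and $T_-$ be the operators of multiplication by $\max\{0,y\}$ and $\max\{0,-y\}$. They are self-adjoint and positive semidefinite, they commute, and they are Lipschitz-continuous in $y$. Checking the possible signs of $t_i,t_j$ in (2.1) gives

$$\psi_H'(y)=\kappa(T_+,T_-),\qquad \kappa(\alpha,\beta)=\frac{2\alpha^2}{\alpha+\beta},\quad\kappa(0,0)=0.$$

The function $\kappa$ is Lipschitz-continuous on $\mathbb R^2_+$.

Take an orthonormal basis $\{v_i\}$ of common eigenvectors of $T_\pm$, with eigenvalues $(\alpha_i,\beta_i)$. Use tildes for the same objects at a second point $\tilde y$. Then

$$\langle(\psi_H'(y)-\psi_H'(\tilde y))\tilde v_j,v_i\rangle=\big(\kappa(\alpha_i,\beta_i)-\kappa(\tilde\alpha_j,\tilde\beta_j)\big)\langle\tilde v_j,v_i\rangle .$$

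The same identity holds for $T_+-\tilde T_+$ and $T_--\tilde T_-$, with factors $\alpha_i-\tilde\alpha_j$ and $\beta_i-\tilde\beta_j$. Summing squares bounds the Frobenius norm of $\psi_H'(y)-\psi_H'(\tilde y)$ by $C\|y-\tilde y\|$. The last assertion follows from $Z'(0)=0$. ∎

We now separate the smooth part of $Z$ near a fixed point $\bar y$. Choose $t_*>0$ so that all nonzero eigenvalues of $\bar y$ exceed $2t_*$ in absolute value. For $y$ close to $\bar y$, call the index $i$ *small* if $|t_i|<t_*$, and *large* otherwise. Define

$$\chi(y)=\sum_{i\text{ small}}t_ie_i,\qquad S(y)=Z(y-\chi(y)),$$

and let $\Pi(y)$ be the orthogonal projector onto the sum of the spaces $V_{ij}$ with $i$ and $j$ both small. We have $\Pi(y)=2T^2-T$, where $T$ is multiplication by $\sum_{i\text{ small}}e_i$. Hence $\chi$, $S$ and $\Pi$ are analytic near $\bar y$.

The range of $\Pi(y)$ is a subalgebra. Any Jordan frame of this subalgebra, together with the $e_i$ for large $i$, is a Jordan frame of $V$. Therefore

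$$Z(y-\chi(y)+w)=S(y)+Z(w),\qquad \Pi(y)Z(w)=Z(w)\qquad\forall\,w\in\operatorname{im}\Pi(y). \tag{2.2}$$

Also, (2.1) shows that

$$\chi(y)=0\quad\Longrightarrow\quad S(y)=Z(y),\quad S'(y)=Z'(y),\quad \chi'(y)=\Pi(y)=P(y). \tag{2.3}$$

**Lemma 2.2** *Let $y$ and $\tilde y$ be close enough to $\bar y$, and set $w=\chi(y)$, $b=y-w-\bar y$. Then, for all $\lambda=(\lambda_G,\lambda_H)\in V\times V$,*

$$\|b\|+\|w\|^2\le C\|Z(y)-Z(\bar y)\|, \tag{2.4}$$

$$\|Z'(y-w)^*\lambda\|\le2\|Z'(y)^*\lambda\|+C\|w\|^2\|\lambda\|, \tag{2.5}$$

$$\|(I-\Pi(y))Z'(y)^*\lambda\|\le2\|Z'(y-w)^*\lambda\|+C\|w\|^2\|\lambda\|, \tag{2.6}$$

$$\|Z(\Pi(\tilde y)w)-\Pi(\tilde y)Z(w)\|\le C\|\Pi(\tilde y)-\Pi(y)\|^2\|w\|^2. \tag{2.7}$$

**Proof.** The element $\psi_H(y)-\psi_G(y)$ has eigenvalues $t_i|t_i|$. Lipschitz continuity of eigenvalues gives the bound on $\|w\|^2$ in (2.4). The point $y-w$ is obtained from this element by a scalar function equal to $0$ near $0$ and to $\operatorname{sign}(t)|t|^{1/2}$ near the remaining eigenvalues. The resulting mapping is analytic, which gives the bound on $\|b\|$.

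The $V_{ij}$-component of $Z'(y)^*\lambda$ is

$$\psi_G[t_i,t_j](\lambda_G)_{ij}+\psi_H[t_i,t_j](\lambda_H)_{ij}.$$

The point $y-w$ has the same frame as $y$. Replacing $y$ by $y-w$ leaves this component unchanged if both indices are large, and makes it zero if both are small. If $i$ is small and $j$ is large, then for both $\psi=\psi_G$ and $\psi=\psi_H$,

$$\psi[t_i,t_j]=\frac{t_j}{t_j-t_i}\,\psi[0,t_j]+O(t_i^2),\qquad \frac12\le\frac{t_j}{t_j-t_i}\le2.$$

This proves (2.5) and (2.6).

For (2.7), write $\Pi=\Pi(y)$, $\tilde\Pi=\Pi(\tilde y)$, $\vartheta=\|\tilde\Pi-\Pi\|$ and $h=\tilde\Pi w-w$. Since $\Pi w=w$ and $\tilde\Pi h=0$, we have $\|h\|\le\vartheta\|w\|$ and $\|\Pi h\|\le\vartheta^2\|w\|$. By (2.2) and Lemma 2.1,

$$Z(\tilde\Pi w)=\tilde\Pi Z(w+h)=\tilde\Pi Z(w)+\tilde\Pi Z'(w)h+O(\|h\|^2).$$

By (2.1), both components of $Z'(w)$ commute with $\Pi$. Hence

$$\tilde\Pi Z'(w)h=(\tilde\Pi-\Pi)Z'(w)h+Z'(w)\Pi h=O(\vartheta^2\|w\|^2),$$

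and (2.7) follows. ∎

We turn to optimality conditions. In the rest of this section and in Section 3, $\bar x$ is feasible in (1.1), $\bar z=F(\bar x)$ and $\bar y=Z^{-1}(\bar z)$. We assume that $f$ and $F$ are twice differentiable near $\bar x$, with second derivatives continuous at $\bar x$. The MPCC-Lagrangian and the Lagrangian of (1.2) are

$$\mathcal L(x,\lambda)=f(x)-\langle\lambda,F(x)\rangle,\qquad L(x,y,\lambda)=\mathcal L(x,\lambda)+\langle\lambda,Z(y)\rangle .$$

With $u=(x,y,\lambda)$, the Lagrange system of (1.2) is $\Phi(u)=0$, where

$$\Phi(u)=\big(\mathcal L_x(x,\lambda),\ Z'(y)^*\lambda,\ Z(y)-F(x)\big). \tag{2.8}$$

By Lemma 2.1, $\Phi$ is locally Lipschitz-continuous for $x$ near $\bar x$.

Following [4], we call $\bar x$ *strongly stationary* with multiplier $\bar\lambda$ if $\mathcal L_x(\bar x,\bar\lambda)=0$ and $-\bar\lambda$ is a proximal normal to $D$ at $\bar z$, that is,

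$$\langle\bar\lambda,z-\bar z\rangle\ge-C\|z-\bar z\|^2\quad\text{for all }z\in D\text{ near }\bar z. \tag{2.9}$$

The curvature of $D$ enters through the second subderivative of its indicator function [2, 19],

$$\Delta(h)=\liminf_{\substack{s\downarrow0,\ h'\to h\\ \bar z+sh'\in D}}\frac{2\langle\bar\lambda,h'\rangle}{s}.$$

Under (2.9), $\Delta(h)=+\infty$ unless $h$ is tangent to $D$ at $\bar z$ and $\langle\bar\lambda,h\rangle=0$. We say that $\bar\lambda$ satisfies *SOSC* if

$$\langle\mathcal L_{xx}(\bar x,\bar\lambda)\xi,\xi\rangle+\Delta(F'(\bar x)\xi)>0\qquad\forall\,\xi\ne0. \tag{2.10}$$

Finally, *MPCC-LICQ* means that the constraints of (1.2) are regular:

$$\operatorname{im}F'(\bar x)+\operatorname{im}Z'(\bar y)=V\times V. \tag{2.11}$$

For the orthant, these are the usual notions of strong stationarity and MPCC-LICQ. In that case $D$ is a finite union of polyhedra and $\Delta$ vanishes wherever it is finite. Thus (2.10) is the piecewise SOSC [12, (2.10)], which holds under the hypotheses of [12, Theorem 3.2].

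The first part of the next statement is a form of the familiar relation between SOSC and growth of the augmented Lagrangian; compare [17].

**Proposition 2.1** (a) *The point $\bar x$ is strongly stationary with a multiplier $\bar\lambda$ satisfying* (2.10) *if, and only if, there exist $\gamma,\rho>0$ such that*

$$L(x,y,\bar\lambda)+\rho\|Z(y)-F(x)\|^2\ge f(\bar x)+\gamma\|x-\bar x\|^2 \tag{2.12}$$

*for all $(x,y)$ near $(\bar x,\bar y)$. In this case $\Phi(\bar x,\bar y,\bar\lambda)=0$.*

(b) *Under* (2.11), *such a multiplier exists if, and only if, there is $\gamma>0$ such that $f(x)\ge f(\bar x)+\gamma\|x-\bar x\|^2$ for all feasible $x$ near $\bar x$.*

**Proof.** (a) We use the identity

$$L(x,y,\bar\lambda)-f(\bar x)=\mathcal L(x,\bar\lambda)-\mathcal L(\bar x,\bar\lambda)+\langle\bar\lambda,Z(y)-\bar z\rangle.$$

If (2.12) holds, its left-hand side has a local minimum at $(\bar x,\bar y)$, so $\Phi(\bar x,\bar y,\bar\lambda)=0$. Taking $x=\bar x$ gives (2.9). Taking $x=\bar x+s\xi$ and $Z(y)=\bar z+sh'$, with $s\downarrow0$ and $h'\to F'(\bar x)\xi$, gives (2.10).

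Conversely, assume strong stationarity, and let (2.12) fail for $\gamma=1/k$, $\rho=k$ at points $(x^k,y^k)\to(\bar x,\bar y)$. Put $z^k=Z(y^k)$ and $s_k=\|x^k-\bar x\|+\|z^k-\bar z\|>0$. Along a subsequence, $(x^k-\bar x,z^k-\bar z)/s_k\to(\xi,h)\ne0$, and

$$\frac12\langle\mathcal L_{xx}(\bar x,\bar\lambda)\xi,\xi\rangle+\frac{\langle\bar\lambda,z^k-\bar z\rangle}{s_k^2}+k\,\frac{\|z^k-F(x^k)\|^2}{s_k^2}\le o(1).$$

The middle term is bounded below by (2.9). Hence $h=F'(\bar x)\xi$, so $\xi\neq0$, and this $\xi$ violates (2.10).

(b) Restricting (2.12) to feasible points gives quadratic growth. Conversely, quadratic growth and (2.11) yield a Lagrange multiplier $\bar\lambda$ of (1.2). Take $(x,y)$ near $(\bar x,\bar y)$ and put $\nu=\|Z(y)-F(x)\|$. Since $Z'(\bar y)(I-\Pi(\bar y))=Z'(\bar y)$, the implicit function theorem and (2.11) give $\xi,\eta$ such that

$$Z\big(y+(I-\Pi(y))\eta\big)=F(x+\xi),\qquad\|\xi\|+\|\eta\|\le C\nu.$$

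By (2.6), (2.4), Lemma 2.1 and the equality $\Phi(\bar x,\bar y,\bar\lambda)=0$,

$$\|\mathcal L_x(x,\bar\lambda)\|+\|(I-\Pi(y))Z'(y)^*\bar\lambda\|\le C(\|x-\bar x\|+\nu).$$

The gradient of $L(\cdot,\cdot,\bar\lambda)$ is locally Lipschitz-continuous, so

$$L(x,y,\bar\lambda)\ge f(x+\xi)-C\nu(\|x-\bar x\|+\nu)\ge f(\bar x)+\frac\gamma4\|x-\bar x\|^2-C\nu^2 .$$

This is (2.12). ∎

## 3 Stabilized Newton method for lifted conic MPCC

We first define the Newton matrix. Given any $y\in V$, construct $S$ as in Section 2 with $y$ itself as the reference point. Let $A(y,\lambda)$ be the Hessian of $\langle\lambda,S(\cdot)\rangle$ at $y$. For symmetric matrices, written in an eigenbasis of $y$,

$$\langle A(y,\lambda)\eta,\eta\rangle=2\sum_{i,j,l}\big(\psi_G[t_i,t_l,t_j](\lambda_G)_{ij}+\psi_H[t_i,t_l,t_j](\lambda_H)_{ij}\big)\eta_{il}\eta_{lj}, \tag{3.1}$$

where the brackets denote second divided differences, taken to be zero when all three arguments vanish. For the orthant, $A(y,\lambda)$ is diagonal, with entries $2(\lambda_G)_i$, $0$ or $2(\lambda_H)_i$ according as $y_i$ is negative, zero or positive.

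For $\sigma\ge0$ define the self-adjoint operator

$$\Lambda_\sigma(u)=\begin{pmatrix}\mathcal L_{xx}(x,\lambda)&0&-F'(x)^*\\0&A(y,\lambda)+P(y)&Z'(y)^*\\-F'(x)&Z'(y)&-\sigma I\end{pmatrix}. \tag{3.2}$$

If $y$ has no zero eigenvalue, then $\Lambda_0(u)=\Phi'(u)$.

**Algorithm 3.1** Choose $u^0=(x^0,y^0,\lambda^0)$. For $k=0,1,\dots$, do the following.

1. If $\Phi(u^k)=0$, stop. Otherwise obtain $\hat y^k$ from $y^k$ by setting to zero all eigenvalues with $|t_i|\le\|\Phi(u^k)\|^{1/4}$. Put $\hat u^k=(x^k,\hat y^k,\lambda^k)$ and $\sigma_k=\|\Phi(\hat u^k)\|$.
2. If $\sigma_k=0$, put $u^{k+1}=\hat u^k$. Otherwise find $u^{k+1}$ from the linear system
$$\Lambda_{\sigma_k}(\hat u^k)(u^{k+1}-\hat u^k)=-\Phi(\hat u^k). \tag{3.3}$$

An iteration requires one spectral decomposition and one linear system. For the orthant, that system has the same size as in [12].

Let $\bar x$ be strongly stationary with a multiplier $\bar\lambda$ satisfying SOSC. Write

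$$\bar u=(\bar x,\bar y,\bar\lambda),\qquad\mathcal M=\{\lambda\mid\Phi(\bar x,\bar y,\lambda)=0\},\qquad\bar U=\{\bar x\}\times\{\bar y\}\times\mathcal M.$$

The set $\mathcal M$ of Lagrange multipliers of (1.2) is an affine subspace containing $\bar\lambda$. In the next two propositions, $o(a)$ denotes a quantity bounded by $a$ times a factor that tends to zero as $u\to\bar u$.

**Proposition 3.1** *Let $\bar x$ be strongly stationary with a multiplier $\bar\lambda$ satisfying* (2.10). *Then*

$$\|x-\bar x\|+\|Z(y)-\bar z\|+\operatorname{dist}(\lambda,\mathcal M)=o(\|\Phi(u)\|^{1/2}). \tag{3.4}$$

**Proof.** We join $(\bar x,\bar y)$ to $(x,y)$ by a curve and continue that curve for the same length of time. The Lagrangian is almost stationary at the midpoint, so its values at the two ends almost agree. We then apply (2.12) at the far end.

Put $r=\|\Phi(u)\|$, $\xi=x-\bar x$ and $\delta=\|\xi\|+\|Z(y)-\bar z\|$, and let $w,b$ be as in Lemma 2.2. By (2.4) and (2.8),

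$$\|b\|+\|w\|^2\le C\delta,\qquad\delta\le C(\|\xi\|+r). \tag{3.5}$$

For $s\in[0,2]$ set $x_s=\bar x+s\xi$, $y_s=\bar y+sb$, $\Pi_s=\Pi(y_s)$, and

$$Y(s)=y_s-\chi(y_s)+\sqrt s\,\Pi_sw,\qquad\Theta(s)=S(y_s)+s\,\Pi_sZ(w).$$

Since $y_1=y-w$, we have $\chi(y_1)=0$ and $\Pi_1=\Pi(y)$. Thus $Y(1)=y$, $\Theta(0)=\bar z$ and $\Theta(1)=Z(y)$.

By (2.2) and homogeneity, $Z(Y(s))=S(y_s)+sZ(\Pi_sw)$. As $\|\Pi_s-\Pi_1\|\le C|s-1|\,\|b\|$, the estimate (2.7) gives

$$\|Z(Y(s))-\Theta(s)\|\le C(s-1)^2\delta^3. \tag{3.6}$$

In particular, the two curves have the same derivative at $s=1$:

$$\Theta'(1)=Z'(y)Y'(1),\qquad\text{where }\|Y'(1)\|\le C(\|b\|+\|w\|)=o(1). \tag{3.7}$$

Define

$$g(s)=\Theta(s)-F(x_s),\qquad\theta(s)=f(x_s)+\langle\bar\lambda,g(s)\rangle.$$

Because $S$ and $\Pi$ are analytic, (3.5) gives $\Theta''=O(\delta^2)$ and $\Theta'''=O(\delta^3)$ uniformly on $[0,2]$. Hence $g''=O(\delta^2)$. Since $g(0)=0$ and $\|g(1)\|\le r$, expansion about $s=1$ yields

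$$\|g'(1)\|+\|g(2)\|\le C(r+\delta^2). \tag{3.8}$$

The second derivatives of $f$ and $F$ are continuous at $\bar x$, so the oscillation of $\theta''$ on $[0,2]$ is $o(\delta^2)$. Expanding $\theta(0)$ and $\theta(2)$ about $s=1$, we obtain

$$\theta(2)-\theta(0)=2\theta'(1)+o(\delta^2).$$

By (3.7) and (3.8),

$$\theta'(1)=\langle\mathcal L_x(x,\lambda),\xi\rangle+\langle Z'(y)^*\lambda,Y'(1)\rangle+\langle\bar\lambda-\lambda,g'(1)\rangle=o(r+\delta^2).$$

Now apply (2.12) at $(x_2,Y(2))$, which tends to $(\bar x,\bar y)$ as $u\to\bar u$. Using (3.6), (3.8) and $\theta(0)=f(\bar x)$, we find

$$4\gamma\|\xi\|^2\le\theta(2)-\theta(0)+C\delta^3+C(r+\delta^2)^2=o(r+\delta^2).$$

Together with (3.5), this gives $\delta^2=o(r+\delta^2)$, and therefore $\delta^2=o(r)$.

It remains to estimate the multiplier. By (2.2) and (2.5), $\|\Phi(x,y-w,\lambda)\|\le C(r+\|w\|^2)$. The mapping $\Phi(\bar x,\bar y,\cdot)$ is affine and $\Phi$ is locally Lipschitz-continuous. Consequently,

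$$\operatorname{dist}(\lambda,\mathcal M)\le C\|\Phi(\bar x,\bar y,\lambda)\|\le C(r+\|w\|^2+\|\xi\|+\|b\|)\le C(r+\delta)=o(r^{1/2}).$$

This completes the proof. ∎

To describe one iteration, we use the modulus

$$\omega(s)=s+\sup_{\|x-\bar x\|\le s}\big(\|f''(x)-f''(\bar x)\|+\|F''(x)-F''(\bar x)\|\big).$$

**Proposition 3.2** *Under the assumptions of Proposition* 3.1, *let $u$ be close enough to $\bar u$, with $\Phi(u)\ne0$. Then one iteration of Algorithm* 3.1 *from $u$ uniquely defines the corrected point $\hat u$ and the next iterate $u^+$. With $d=\operatorname{dist}(u,\bar U)$ and $\hat d=\operatorname{dist}(\hat u,\bar U)$,*

$$\hat d\le Cd,\qquad\hat d^{\,2}=o(\|\Phi(u)\|), \tag{3.9}$$

$$\|u^+-u\|\le Cd,\qquad\operatorname{dist}(u^+,\bar U)\le C\omega(\hat d)\,\hat d. \tag{3.10}$$

**Proof.** By (2.4) and (3.4), $\|\chi(y)\|=o(\|\Phi(u)\|^{1/4})$. The large eigenvalues of $y$ stay away from zero, while $\Phi(u)\to0$. Step 1 therefore removes exactly the small eigenvalues, and

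$$\hat u=(x,\,y-\chi(y),\,\lambda).$$

We have $\|\hat u-u\|=\|\chi(y)\|\le C\|y-\bar y\|\le Cd$, which gives the first estimate in (3.9). The second follows from (2.4) and (3.4).

Consider the twice differentiable problem

$$\min\ f(x)+\tfrac12\|\chi(y)\|^2\quad\text{s.t.}\quad S(y)-F(x)=0,$$

and let $\Psi$ be the gradient of its Lagrangian with respect to $(x,y,\lambda)$. Near a point $y$ with $\chi(y)=0$, the mappings $S$ constructed from $\bar y$ and from $y$ coincide. By (2.3), it follows that $\Psi=\Phi$ and $\Psi'=\Lambda_0$ at all such points. In particular, $\Psi$ vanishes on $\bar U$, and (3.3) is a stabilized Newton step for $\Psi$. The remaining estimates are of the kind used in [14, 23]; we give them in full.

Group the primal variables together and write

$$\Lambda_0(\hat u)=\begin{pmatrix}B&J^*\\J&0\end{pmatrix},\qquad\Lambda_0(\bar u)=\begin{pmatrix}\bar B&\bar J^*\\\bar J&0\end{pmatrix}.$$

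Replace $y$ by $y-\chi(y)$ in (2.12), which replaces $Z$ by $S$. Expanding to second order along $v=(\xi,\eta)\in\ker\bar J$ gives

$$\langle\bar Bv,v\rangle\ge2\gamma\|\xi\|^2+\|P(\bar y)\eta\|^2.$$

If $\xi=0$, then $Z'(\bar y)\eta=0$ and so $P(\bar y)\eta=\eta$. Thus $\bar B$ is positive definite on $\ker\bar J$. Let $Q$ be the orthogonal projector onto $\operatorname{im}\bar J$. It follows that

$$\|v\|+\|Q\zeta\|\le C\big(\|\bar Bv+\bar J^*\zeta\|+\|\bar Jv\|\big)\qquad\text{for all }v,\zeta. \tag{3.11}$$

Note also that $\mathcal M=\bar\lambda+\ker Q$.

Let $u^*=(\bar x,\bar y,\lambda^*)$ be the projection of $\hat u$ onto $\bar U$. Then $Q(\lambda-\lambda^*)=\lambda-\lambda^*$, and $\Psi(\hat u)=\Lambda_0(\bar u)(\hat u-u^*)+o(\hat d)$. By (3.11), the number $\sigma=\|\Phi(\hat u)\|$ satisfies

$$\hat d/C\le\sigma\le C\hat d. \tag{3.12}$$

If $\sigma=0$, then $u^+=\hat u\in\bar U$ and we are done. Assume that $\sigma>0$. By (3.12), $\|J-\bar J\|\le C\sigma$.

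Suppose that $Bv+J^*\zeta=p$ and $Jv-\sigma\zeta=q$. Applying $I-Q$ to the second equation gives

$$\|(I-Q)\zeta\|\le C\|v\|+\|q\|/\sigma. \tag{3.13}$$

From (3.11) we obtain

$$\|v\|+\|Q\zeta\|\le C\big(\|p\|+\|q\|+\sigma\|\zeta\|+(\sigma+\|B-\bar B\|)\|v\|\big).$$

Substitute (3.13) and absorb the terms whose coefficients tend to zero. This leaves

$$\|v\|+\|Q\zeta\|\le C(\|p\|+\|q\|). \tag{3.14}$$

By (3.13) and (3.14), $\Lambda_\sigma(\hat u)$ is nonsingular.

Finally, take $(v,\zeta)=u^+-u^*$. By (3.3), the corresponding right-hand side is

$$(p,q)=-\Psi(\hat u)-\Psi'(\hat u)(u^*-\hat u)+\sigma(0,\lambda^*-\lambda).$$

Since $\Psi(u^*)=0$, the mean-value theorem gives $\|p\|\le C\omega(\hat d)\hat d$. The last block of $\Psi$ has bounded second derivatives, so $\|q\|\le C\hat d^{\,2}$. As $\operatorname{dist}(u^+,\bar U)\le\|v\|+\|Q\zeta\|$, the second estimate in (3.10) follows from (3.14). Moreover, (3.12)–(3.14) give $\|u^+-u^*\|\le C\hat d$, which implies the first. ∎

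We can now state the main result.

**Theorem 3.1** *Let $K$ be any symmetric cone. Let $f$, $G$ and $H$ be twice differentiable near $\bar x$, with second derivatives continuous at $\bar x$. Suppose that $\bar x$ is strongly stationary for* (1.1), *with a multiplier $\bar\lambda$ satisfying SOSC* (2.10).

*Then Algorithm* 3.1 *is well defined for every $u^0$ close enough to $\bar u=(\bar x,\bar y,\bar\lambda)$. It stops at, or converges to, a solution $u^*=(\bar x,\bar y,\lambda^*)$ of $\Phi(u)=0$, and $\|u^k-\bar u\|\le C\|u^0-\bar u\|$ for all $k$. The convergence of $\{u^k\}$ is Q-superlinear. It is Q-quadratic if the second derivatives of $f$, $G$ and $H$ are Lipschitz-continuous with respect to $\bar x$.*

**Proof.** Choose a ball around $\bar u$ on which Proposition 3.2 applies and gives $\operatorname{dist}(u^+,\bar U)\le d/2$. By Proposition 3.1, we may assume that all zeros of $\Phi$ in this ball lie in $\bar U$.

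Put $d_k=\operatorname{dist}(u^k,\bar U)$. As long as the iterates remain in the ball, $d_k\le2^{-k}d_0$, and the total length of the steps is at most $2Cd_0$. By induction, if $u^0$ is close enough to $\bar u$, all iterates remain in the ball and satisfy $\|u^k-\bar u\|\le(1+2C)\|u^0-\bar u\|$. They stop at, or converge to, some $u^*\in\bar U$, and

$$d_k\le\|u^k-u^*\|\le2Cd_k.$$

Both assertions about the rate now follow from $d_{k+1}\le C\omega(Cd_k)d_k$. ∎

The limit $\lambda^*$ is a Lagrange multiplier of (1.2); we do not claim that it satisfies (2.9). Under MPCC-LICQ it equals $\bar\lambda$. In that case Proposition 2.1(b) shows that the theorem applies at every local solution with quadratic growth.

Let us compare Theorem 3.1 with earlier results, beginning with the orthant. Relative to [12, Theorem 3.2], the smoothness requirements and the rates are the same, while MPCC-LICQ and ULSCC are removed. Piecewise SQP [16], the active-set method of [13], and SQP with complementarity constraints as analyzed by Nurkanović [18] do not need ULSCC. They assume MPCC-LICQ or a strict Mangasarian–Fromovitz condition.

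Harder, Mehlitz and Wachsmuth [11] assume a strong second-order condition and MPCC-LICQ, the latter weakened for linear-quadratic problems. Guo, Lin and Ye [10] assume a Lipschitzian error bound. These two methods also handle M-stationary points that are not strongly stationary, which Theorem 3.1 does not cover.

For the orthant, the closest result is that of Fernández and Solodov [8] on stabilized SQP, which needs no constraint qualification. Piecewise SOSC implies the SOSC of nonlinear programming when the multiplier of the constraint $\langle G(x),H(x)\rangle=0$ is taken large enough. Their theorem therefore gives fast convergence under our hypotheses, using inequality-constrained quadratic subproblems. This route is not available for other cones, because the required multipliers need not exist (Example 5.2).

For nonpolyhedral cones, smoothing methods such as [24] have been analyzed with respect to their limit points. General Newton schemes for generalized equations [9, 15] can be applied to stationarity systems under regularity assumptions on those systems. Example 5.3 shows that the hypotheses of Theorem 3.1 do not imply even a Lipschitzian error bound.

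## 4 Globalization by linesearch

In this section $f$, $G$ and $H$ are twice continuously differentiable on $\mathbb R^n$. We keep the merit function of [12],

$$\varphi(u)=\tfrac12\|\Phi(u)\|^2.$$

Its smoothness was proved there by a componentwise calculation. The property holds for all symmetric cones.

**Proposition 4.1** *The function $\varphi$ is continuously differentiable, and $\varphi'(u)=\Lambda_0(u)\Phi(u)$ for every $u$.*

**Proof.** Fix $u_0=(x_0,y_0,\lambda_0)$ and construct $\chi$ and $S$ with reference point $y_0$. Write $\Phi(u_0)=(p,h,q)$. Since $h\in\operatorname{im}Z'(y_0)^*$, we have $\chi'(y_0)h=P(y_0)h=0$.

Let $\Phi_S$ be the gradient of $\mathcal L(x,\lambda)+\langle\lambda,S(y)\rangle$. It is continuously differentiable near $u_0$. From the identity $Z(y)=S(y)+Z(\chi(y))$ we obtain

$$\varphi(u)=\langle\Phi(u_0),\Phi_S(u)\rangle-\varphi(u_0)+R(u),$$

where

$$R(u)=\tfrac12\|\Phi(u)-\Phi(u_0)\|^2+\langle\chi'(y)h,\,Z'(\chi(y))^*\lambda\rangle+\langle q,Z(\chi(y))\rangle.$$

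Each of the first two terms is an inner product of locally Lipschitz-continuous mappings that both vanish at $u_0$. The third has derivative $O(\|y-y_0\|)$, by Lemma 2.1. Hence the Lipschitz constant of $R$ on the ball of radius $s$ around $u_0$ is $O(s)$.

It follows that $\varphi$ is strictly differentiable at $u_0$, with gradient $\Phi_S'(u_0)\Phi(u_0)$. This equals $\Lambda_0(u_0)\Phi(u_0)$ because $P(y_0)h=0$. A function that is strictly differentiable everywhere is continuously differentiable. ∎

In particular, any solution $v$ of $\Lambda_0(u)v=-\Phi(u)$ satisfies $\langle\varphi'(u),v\rangle=-2\varphi(u)$. The next algorithm tries the local step first, and otherwise performs a linesearch of the type used in [12].

**Algorithm 4.1** Choose $\varepsilon,\tau,\nu\in(0,1)$, $M>0$ and a starting point $u^0$. For $k=0,1,\dots$, do the following.

1. If $\Phi(u^k)=0$, stop. Otherwise attempt one iteration of Algorithm 3.1 from $u^k$. If it produces a point $u^+$ with $\varphi(u^+)\le\nu\varphi(u^k)$, put $u^{k+1}=u^+$ and skip Steps 2 and 3.
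2. If $\varphi'(u^k)=0$, stop. If the system $\Lambda_0(u^k)v=-\Phi(u^k)$ has a solution of norm at most $M$, let $v^k$ be such a solution. Otherwise put $v^k=-\varphi'(u^k)$.
3. Put $u^{k+1}=u^k+\alpha_kv^k$, where $\alpha_k$ is the largest $\alpha\in\{1,\tau,\tau^2,\dots\}$ satisfying
$$\varphi(u^k+\alpha v^k)\le\varphi(u^k)+\varepsilon\alpha\langle\varphi'(u^k),v^k\rangle. \tag{4.1}$$

The algorithm can stop only at a stationary point of $\varphi$. We consider the case when it generates an infinite sequence.

**Theorem 4.1** *Let $f$, $G$ and $H$ be twice continuously differentiable. Then Algorithm* 4.1 *is well defined, and every accumulation point of its iterates is stationary for $\varphi$. If Step* 1 *succeeds infinitely often, every accumulation point solves $\Phi(u)=0$.*

**Proof.** The directions in Step 2 satisfy

$$\langle\varphi'(u^k),v^k\rangle\le-\min\{2\varphi(u^k),\|\varphi'(u^k)\|^2\}<0. \tag{4.2}$$

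Thus the linesearch terminates, and $\{\varphi(u^k)\}$ decreases. If Step 1 succeeds infinitely often, then $\varphi(u^k)\to0$, and both assertions follow.

Otherwise Step 3 is used for all large $k$. Suppose that a subsequence converges to a point where $\varphi'\ne0$, and hence $\varphi>0$. Along this subsequence the directions are bounded, and the slopes in (4.2) are bounded away from zero. By continuity of $\varphi'$, inequality (4.1) then holds along its tail for all $\alpha$ below a fixed positive number. So $\varphi$ decreases by a fixed amount infinitely often, contradicting $\varphi\ge0$. ∎

**Theorem 4.2** *In the setting of Theorem* 4.1, *let $\bar u=(\bar x,\bar y,\bar\lambda)$ be an accumulation point of the iterates. Suppose that $\bar x$ is strongly stationary with multiplier $\bar\lambda$, that $Z(\bar y)=F(\bar x)$, and that SOSC* (2.10) *holds. If the second derivatives of $f$, $G$ and $H$ are Lipschitz-continuous with respect to $\bar x$, then the whole sequence converges to $\bar u$ Q-quadratically.*

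**Proof.** The mapping $\Phi$ is locally Lipschitz-continuous and vanishes on $\bar U$. By (3.10) and (3.9), as $u\to\bar u$,

$$\|\Phi(u^+)\|\le C\operatorname{dist}(u^+,\bar U)\le C\hat d^{\,2}=o(\|\Phi(u)\|).$$

Hence the test in Step 1 is passed throughout a neighborhood of $\bar u$. By Theorem 3.1, once an iterate is close enough to $\bar u$, the subsequent iterates of Algorithm 3.1 remain in that neighborhood. From then on the two algorithms coincide, and the sequence converges Q-quadratically. Its limit must be the accumulation point $\bar u$. ∎

## 5 Examples

The following examples establish the three difficulties listed in the Introduction. In each, $V$ is the space of symmetric $m\times m$ matrices and $K$ is the positive semidefinite cone. For $m=2$, this cone is isomorphic to the three-dimensional second-order cone.

**Example 5.1** (The unmodified Newton method can break down.) Let $m=2$. For $\beta>0$ put

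$$\gamma(\beta)=4\sqrt{\frac{\beta(\beta+1)}{\beta+9}},\qquad\lambda(\beta)=\left(I,\begin{pmatrix}\beta&\gamma(\beta)\\\gamma(\beta)&\beta\end{pmatrix}\right),\qquad\bar\lambda=\lambda(9).$$

Take $x\in V\times V$, $F(x)=x$ and $f(x)=\langle\bar\lambda,x\rangle$. Since $\gamma(9)^2=80<81$, both components of $\bar\lambda$ are positive definite. This is the matrix form of ULSCC at the solution $\bar x=0$. MPCC-LICQ holds, and so does SOSC, because $f$ grows linearly on $D$.

Consider the point $u=(0,y,\lambda(\beta))$ with $y=s\operatorname{diag}(1,-1)$ and $s>0$. The mapping $\Phi$ is analytic near $u$, so the semismooth Newton step is the ordinary one. For $\eta=\begin{pmatrix}a&h\\h&b\end{pmatrix}$, formulas (3.1) and (2.1) give

$$\tfrac12\langle A(y,\lambda(\beta))\eta,\eta\rangle=\beta a^2+b^2+(\beta+1)h^2+\tfrac12\gamma(\beta)h(3a+b),$$

$$\langle\bar\lambda,Z'(y)\eta\rangle=s\,(18a-2b+\gamma(9)h).$$

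The operator $A(y,\lambda(\beta))$ has the null vector $(a,b,h)=(-3\gamma(\beta)/(4\beta),\,-\gamma(\beta)/4,\,1)$.

The first block of the Newton system forces the new multiplier to be $\bar\lambda$. The second block then reads

$$A(y,\lambda(\beta))(y^+-y)=-Z'(y)^*\bar\lambda.$$

Pairing with the null vector shows that solvability requires $\gamma(9)=\gamma(\beta)(27-\beta)/(2\beta)$, and hence

$$80=\frac{4(\beta+1)(27-\beta)^2}{\beta(\beta+9)}.$$

The right-hand side is strictly decreasing on $(0,27)$ and equals $80$ at $\beta=9$. Thus the Newton system has no solution for any $s>0$ and any $\beta\ne9$ close to $9$. Such points occur in every neighborhood of $\bar u=(0,0,\bar\lambda)$.

**Example 5.2** (There may be no Karush–Kuhn–Tucker multiplier; compare [25].) Let $m=2$, $F(x)=x$ and $\bar y=\operatorname{diag}(1,-1)$, so that $\bar x=Z(\bar y)=(\operatorname{diag}(0,1),\operatorname{diag}(1,0))$. Put

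$$E=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\bar\lambda=(E,E),\qquad f(x)=\langle\bar\lambda,x\rangle+\kappa\|x-\bar x\|^2.$$

By (2.1), $Z'(\bar y)^*\bar\lambda=0$ and $Z'(\bar y)$ is injective. Hence (2.9) holds, and (2.12) holds for large $\kappa$. Theorem 3.1 applies.

The Karush–Kuhn–Tucker conditions for (1.1) would require $E=\Gamma-\mu H(\bar x)$ with $\mu\in\mathbb R$, $\Gamma\in K$ and $\langle\Gamma,G(\bar x)\rangle=0$. Such a matrix $\Gamma$ is diagonal, so this is impossible.

**Example 5.3** (The exponent in Proposition 3.1 is sharp.) This construction combines [3, Example 4.54] with a chain of the type introduced by Sturm [21]. Let $n=m\ge2$, let $\mathbf e_j$ be the coordinate vectors, and put

$$f(x)=x_1+\frac12\sum_{j=2}^mx_j^2,\qquad G(x)=\operatorname{diag}(x)-\sum_{j=2}^{m-1}x_j(\mathbf e_1\mathbf e_{j+1}^{\mathrm T}+\mathbf e_{j+1}\mathbf e_1^{\mathrm T}),\qquad H(x)=0.$$

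With $\bar\lambda=(\mathbf e_1\mathbf e_1^{\mathrm T},0)$ we have $L(x,y,\bar\lambda)=\frac12\sum_{j\ge2}x_j^2+(\psi_G(y))_{11}$. So (2.12) holds at $\bar x=0$, with $\rho=1$ and $\gamma=1/2$.

For small $s>0$ set $x_m=s$ and $v_m=\sqrt s$. For $j=m-1,\dots,2$ set

$$x_j=x_{j+1}v_{j+1},\qquad v_j=(x_j+2v_{j+1})^{1/2}.$$

Finally, let $v_1=1$, $x_1=\sum_{j\ge2}x_jv_j^2$, and

$$z=\sum_{j=2}^mx_j(\mathbf e_j-v_j\mathbf e_1)(\mathbf e_j-v_j\mathbf e_1)^{\mathrm T},\qquad y=-z^{1/2},\qquad\lambda=(vv^{\mathrm T},0).$$

Then $u=(x,y,\lambda)\to\bar u$ as $s\to0$, and $\mathcal L_x(x,\lambda)=0$. Since $yv=0$, also $Z'(y)^*\lambda=y\lambda_G+\lambda_Gy=0$. The matrices $z$ and $G(x)$ differ only in the entries $(1,2)$ and $(2,1)$, where the difference is $-x_2v_2$. Each $v_j$ with $j\ge2$ is of order $s^{2^{j-m-1}}$. Consequently,

$$\|x-\bar x\|\ge s,\qquad\|\Phi(u)\|=\sqrt2\,s\prod_{j=2}^mv_j=O\big(s^{\,2-2^{1-m}}\big).$$

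Thus no exponent greater than $1/2$ in (3.4) is valid for all $m$.

This behavior is not caused by the lifting. If $G$ is shifted by the constant matrix $z-G(x)$, whose norm is $\|\Phi(u)\|=o(s)$, then $x$ becomes exactly strongly stationary with multiplier $\lambda$. The strong stationarity conditions themselves therefore admit no Lipschitzian error bound here.

## 6 Concluding remarks

Lifting yields a fast Newton method for complementarity constraints over every symmetric cone, once small eigenvalues are removed and the multiplier step is stabilized. Strong stationarity and SOSC suffice for local convergence. With Lipschitz-continuous second derivatives, they also suffice for the linesearch algorithm to pass automatically to the quadratic regime.

The analysis requires a dual starting point near a multiplier satisfying SOSC. It does not cover nonisolated primal solutions, or local solutions that are not strongly stationary. As in [12], the unconditional global guarantee is stationarity for the merit function, which does not imply optimality in (1.1). The algorithms have not been tested numerically.
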